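\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Ty}{\mathtt{type}}
\newcommand{\Sp}{\mathtt{sp}}
\newcommand{\Sc}{\mathtt{sc}}
\newcommand{\Dom}{\mathtt{dom}}
\newcommand{\Rng}{\mathtt{range}}
\newcommand{\U}[1]{\mathsf{#1}}
\newcommand{\bal}{\rightsquigarrow}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\pth}{\mathit{path}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\dChase}{\mathit{dChase}}

\title{Query Answering over Contextualized RDFS Knowledge with Frontier-One
Bridge Rules: Losing Decidability with a Single Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A quad-system consists of RDF graphs, one for each context, and
forall-existential bridge rules that connect them. Joseph, Kuper and Serafini
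proved that query entailment is decidable when no cycle of bridge rules passes
through a context in which values are created. We show how far this condition
can be relaxed when contexts are closed under RDFS. Entailment of a fixed quad
is undecidable for \emph{one fixed} bridge rule that has one body quad, has one
frontier variable, and is not recursive. A two-context version of the rule is
also weakly acyclic. The cause is the triple that makes \texttt{rdf:type} a
subproperty of \texttt{rdfs:subPropertyOf}. Suppose that the contexts reachable
from value-creating cycles do not entail this triple, and are read only by rules
with at most one frontier variable. Then query entailment is PTIME-complete in
data complexity and 2EXPTIME-complete in combined complexity, as in the acyclic
case. We also determine exactly the subsets of the RDFS inference rules under
which query entailment is decidable for all frontier-one quad-systems.
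\end{abstract}

\section{Introduction}

A quad $c\colon(s,p,o)$ records an RDF triple together with the context in which
it holds. In the \emph{quad-systems} of Joseph, Kuper and Serafini~\cite{JKS},
reasoning has two layers. Each context is closed under a local semantics such as
RDFS, while \emph{bridge rules} carry knowledge between contexts and may create
blank nodes. Those authors show that conjunctive query entailment is undecidable
in general. They recover decidability for \emph{context acyclic} quad-systems,
in which no value-creating context lies on a cycle of bridge rules.

Context acyclicity looks stronger than it needs to be. It rejects even
\[
c\colon(x,\texttt{rdf:type},\U{Person})\rightarrow
\exists y\; c\colon(x,\U{parent},y).
\]
Moreover, the undecidability proof in~\cite{JKS} needs many recursive rules with
joins in their bodies, and these rules change with the input. One would
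therefore hope to admit cycles whenever the bridge rules belong to a
well-behaved class of existential rules. Known results support this hope. The
recursion in RDFS appears to be just the transitivity of two hierarchies, and
transitivity can be added to frontier-one rules~\cite{ABBV}, and for atomic
queries to linear rules~\cite{BBMR}, without loss of decidability.

We show that the hope is false, and we identify what has to be excluded to make
it true. The contributions are as follows.
\begin{enumerate}
\item We construct one bridge rule for which entailment of a fixed quad under
RDFS is undecidable, with only the quads as input (Theorem~\ref{thm:one}). The
rule is at once linear, frontier-one, sticky and non-recursive. One context is
enough, and with two contexts the rule is also weakly acyclic. It follows that
context acyclicity is the weakest condition on the context dependency graph that
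ensures decidability, even for linear frontier-one rules
(Corollary~\ref{cor:graph}).
\item We extend context acyclic quad-systems to \emph{tame} quad-systems, with
no increase in data or combined complexity (Theorem~\ref{thm:tame}). A tame
system may have value-creating cycles. The contexts reachable from them must be
read only by frontier-one rules, and must not entail the triple
\[
\beta=(\texttt{rdf:type},\ \texttt{rdfs:subPropertyOf},\
\texttt{rdfs:subPropertyOf}).
\]
Tameness is decidable, and neither of its two conditions can be dropped.
\item We classify all subsets of the RDFS inference rules. Query entailment for
frontier-one quad-systems is undecidable exactly when the subset contains
subproperty inheritance together with the domain rule or the range rule
(Theorem~\ref{thm:dichotomy}).
\end{enumerate}
The idea behind the lower bounds is that $\beta$ turns the RDFS closure into a
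pushdown machine. A step from the subject or the object of a triple to its
predicate pushes a symbol, and a domain or range statement pops it. A
frontier-one rule can build only a tree, but a position in a tree is a second
stack.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:lower} proves the
lower bounds, and Section~\ref{sec:tame} treats tame quad-systems. Earlier work
is discussed in Section~\ref{sec:related}, and the results are collected in
Section~\ref{sec:end}. Two lemmas of Section~\ref{sec:tame} are proved in the
appendix.

\section{Quad-Systems with RDFS Contexts}\label{sec:prelim}

We use the framework of~\cite{JKS}. Triples are generalized, so that any
constant may occur in any position. Literals are treated as ordinary constants.
A \emph{quad-graph} is a set of quads.

\paragraph{Bridge rules (BRs).}
A BR has the form
$\varphi(\vec x,\vec z)\rightarrow\exists\vec y\;\psi(\vec x,\vec y)$. The body
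$\varphi$ and the head $\psi$ are conjunctions of quads whose subjects,
predicates and objects may be variables. The variables that occur on both sides
form the \emph{frontier}. A BR is \emph{frontier-one} if it has at most one
frontier variable, and \emph{linear} if its body is a single quad. A
\emph{quad-system} $QS=\langle Q,R\rangle$ consists of a finite quad-graph and a
finite set of BRs. It is frontier-one if all its BRs are.

\paragraph{Semantics.}
We abbreviate \texttt{rdf:type}, \texttt{rdfs:subPropertyOf},
\texttt{rdfs:subClassOf}, \texttt{rdfs:domain} and \texttt{rdfs:range} by the
members of
\[
P=\{\Ty,\Sp,\Sc,\Dom,\Rng\},
\]
so that $\beta=(\Ty,\Sp,\Sp)$. Let $J$ be the set of all other reserved URIs,
including datatype names. RDFS~\cite{RDF11} has six inference rules with two
premises:
\[
\begin{array}{l@{\qquad}l}
\text{rdfs2}&(x,p,y),\ (p,\Dom,z)\rightarrow(x,\Ty,z)\\
\text{rdfs3}&(x,p,y),\ (p,\Rng,z)\rightarrow(y,\Ty,z)\\
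\text{rdfs5}&(x,\Sp,y),\ (y,\Sp,z)\rightarrow(x,\Sp,z)\\
\text{rdfs7}&(x,p,y),\ (p,\Sp,q)\rightarrow(x,q,y)\\
\text{rdfs9}&(x,\Ty,y),\ (y,\Sc,z)\rightarrow(x,\Ty,z)\\
\text{rdfs11}&(x,\Sc,y),\ (y,\Sc,z)\rightarrow(x,\Sc,z).
\end{array}
\]
It also has rules with one premise, such as
$(x,p,y)\rightarrow(x,\Ty,\texttt{rdfs:Resource})$, and axiomatic triples. We
need only two facts about these, both of which can be read off the lists
in~\cite{RDF11}.
\begin{itemize}
\item The conclusion of a one-premise rule is $(x,\Sp,x)$, or $(x,\Sc,x)$, or
$(x,v,j)$ for some fixed $v\in P$ and $j\in J$. In particular, these rules are
frontier-one.
\item An axiomatic triple has its predicate in $P$ and its object in $J$.
\end{itemize}
In this paper a \emph{local semantics} $L$ is any subset of the RDFS rules
together with any finite set of axiomatic triples. We speak of RDFS when all the
rules are present. The closure of a graph $G$ under $L$ is
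$\mathsf{lclosure}(G)$.

Replace each existential variable by a Skolem function of the frontier. The
\emph{distributed chase} $\dChase(QS)$ is the least set of quads that contains
$Q$, is closed under the resulting rules, and is closed under $L$ in each
context. Skolem terms count as blank nodes. The dChase maps homomorphically into
every set of quads that contains $Q$, satisfies $R$ and is closed under $L$. A
boolean \emph{contextualized conjunctive query} (CCQ) is an existentially closed
conjunction of quads. As in~\cite{JKS}, $QS\models CQ$ iff $CQ$ has a match in
$\dChase(QS)$. For data complexity, $R$ and $CQ$ are fixed.

\paragraph{Context acyclicity.}
The \emph{context dependency graph} has an edge from $c$ to $c'$ if some BR has
$c$ in its body and $c'$ in its head. A context is \emph{triple generating} (a
TGC) if some head quad in that context contains an existential variable. A
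quad-system is \emph{context acyclic} if no cycle passes through a TGC.

For such systems CCQ entailment is PTIME-complete in data complexity and
2EXPTIME-complete in combined complexity~\cite[Theorem~2]{JKS}. Their dChase can
be computed in doubly exponential time, and in polynomial time if $R$ is
fixed~\cite[Lemma~3]{JKS}. The latter bound is stated there for fixed schema
triples, but this is not needed. Indeed, a Skolem term arises in a TGC and
travels only along edges of the graph, so Skolem terms have depth at most the
size $\|R\|$ of $R$.

\section{Query Answering with a Single Bridge Rule}\label{sec:lower}

\paragraph{RDFS closure as a pushdown machine.}
A \emph{node} is a constant outside $P\cup J$. A triple is \emph{plain} if it
consists of three nodes. A \emph{network} is a possibly infinite set of plain
triples and of triples $(u,p,v)$ in which $u,v$ are nodes and
$p\in\{\Dom,\Rng,\Sp\}$. We read a network as a labelled directed graph on the
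nodes:
\begin{itemize}
\item a plain triple $(x,p,y)$ gives two edges, $x\xrightarrow{0}p$ and
$y\xrightarrow{1}p$;
\item $(u,\Dom,v)$, $(u,\Rng,v)$ and $(u,\Sp,v)$ give an edge from $u$ to $v$
labelled $\bar0$, $\bar1$ and $\varepsilon$, respectively.
\end{itemize}
The label $i\in\{0,1\}$ pushes $i$ on a stack. The label $\bar i$ pops the top
symbol, which must be $i$, and $\varepsilon$ does nothing. A walk is
\emph{balanced} if it leads from the empty stack to the empty stack. We write
$u\bal v$ if there is a balanced walk from $u$ to $v$, possibly of length zero.

\begin{lemma}\label{lem:dyck}
Let $G$ be a network. Suppose that $L$ contains rdfs7, contains rdfs2 if the
label $\bar0$ occurs in $G$, and contains rdfs3 if $\bar1$ occurs. Put
$G^+=\mathsf{lclosure}(G\cup\{\beta\})$. For every node $q$ the following holds:
\begin{enumerate}
\item[(i)] $(x,q,y)\in G^+$ iff $G$ has a plain triple $(x,p,y)$ with $p\bal q$;
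\item[(ii)] if $(x,\Ty,q)\in G^+$, then
$x\xrightarrow{i}p\bal p'\xrightarrow{\bar i}q$ for some $i$, $p$ and $p'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if $u\bal v$, then $G^+$ has a possibly empty chain of
$\Sp$-triples from $u$ to $v$. We use induction on the walk. Empty walks,
$\varepsilon$-edges and concatenations are immediate. Consider a walk
$u\xrightarrow{0}p\bal p'\xrightarrow{\bar0}v$. Its first edge comes from a
plain triple $(u,p,y)$. Applying rdfs7 along the chain from $p$ to $p'$ gives
$(u,p',y)$. Then rdfs2 and $(p',\Dom,v)$ give $(u,\Ty,v)$, and rdfs7 and $\beta$
give $(u,\Sp,v)$. The labels $1,\bar1$ are handled in the same way with rdfs3.
The ``if'' part of (i) now follows by rdfs7.

For the rest, let $M$ consist of all triples of the following kinds:
\begin{enumerate}
\item $(x,p,y)$ with $p\in J$, or with $p\in P$ and $y\in J$;
\item $\beta$, and the loops $(x,\Sp,x)$ and $(x,\Sc,x)$;
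\item the $\Dom$-triples and $\Rng$-triples of $G$;
\item $(u,\Sp,v)$ for nodes $u\bal v$;
\item $(x,q,y)$, where $(x,p,y)\in G$ is plain and $p\bal q$;
\item $(x,\Ty,q)$, where $x\xrightarrow{i}p\bal p'\xrightarrow{\bar i}q$.
\end{enumerate}
The set $M$ contains $G$, $\beta$, the axiomatic triples and all conclusions of
one-premise rules. We check that it is closed under the other six rules. In
doing so we may assume that the conclusion is not of kind~1.
\begin{itemize}
\item For rdfs2 and rdfs3 we then have $z\notin J$, so the second premise is of
kind~3. Hence $p$ is a node, the first premise is of kind~5, and the conclusion
is of kind~6.
\item For rdfs9 and rdfs11 we have $z\notin J$, so the second premise is a loop.
The conclusion equals the first premise.
\item An $\Sp$-triple of $M$ with its object outside $J$ is a loop, or $\beta$,
or of kind~4. Its subject is also outside $J$, and these triples form a
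transitive relation. This settles rdfs5.
\item For rdfs7 we have $q\notin J$, so the same three cases apply to
$(p,\Sp,q)$. A loop gives nothing new. The triple $\beta$ turns $\Ty$-triples of
kinds 1 and 6 into $\Sp$-triples of kinds 1 and 4. A triple of kind~4 turns
triples of kind~5 into triples of kind~5.
\end{itemize}
Thus $G^+\subseteq M$, which gives the ``only if'' part of (i), and (ii). \qed
\end{proof}

Sans-serif letters below denote distinct non-reserved URIs. To write down a
single edge we use a dummy URI $\U o$:
\begin{gather*}
\edge(u,0,v)=(u,v,\U o),\qquad \edge(u,1,v)=(\U o,v,u),\qquad
\edge(u,\varepsilon,v)=(u,\Sp,v),\\
\edge(u,\bar0,v)=(u,\Dom,v),\qquad \edge(u,\bar1,v)=(u,\Rng,v).
\end{gather*}
The first two triples also give an edge that leaves $\U o$. This will not
matter, since no edge will enter $\U o$. For a non-empty sequence $\alpha$ of
labels, $\pth(u,\alpha,v)$ is the set of such triples that forms a path from $u$
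to $v$ with label $\alpha$ and fresh inner nodes. Stacks are written with the
top on the left. For a binary word $w=w_1\cdots w_n$ let
$\pop(w)=\bar w_1\cdots\bar w_n$ and $\push(w)=w_n\cdots w_1$.

\paragraph{The bridge rule.}
There is a finite string rewriting system $S$, with non-empty sides, for which
it is undecidable whether $u\rightarrow_S^*v$ for given non-empty words $u$ and
$v$~\cite{Post}. Coding the $i$th letter by $01^i0$, we may assume that its
alphabet is $\{0,1\}$. Fix such an $S$. For contexts $c$ and $d$, which may be
equal, let $r$ be the BR
\begin{align*}
c\colon(x,\Ty,\U A)\ \rightarrow\ \exists y_0,y_1,\vec z\quad
& c\colon(\U o,\U g,y_0)\ \wedge\ c\colon(\U o,\U g,y_1)\\
{}\wedge{}\ & d\colon(x,\Dom,y_0)\ \wedge\ d\colon(x,\Rng,y_1)\ \wedge\
 d\colon(y_0,x,y_1)\\
{}\wedge{}\ & \bigwedge_{(\ell\rightarrow\ell')\in S}
 d\colon\pth\bigl(x,\ \pop(\ell)\,\push(\ell'),\ x\bigr),
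\end{align*}
where $\vec z$ lists the inner nodes of the paths. The second line gives $x$ two
children, with edges $x\xrightarrow{\bar i}y_i$ and $y_i\xrightarrow{i}x$. The
third line attaches to $x$ one cycle for each rewriting rule.

\begin{example}
The rewriting rule $01\rightarrow10$ contributes the triples $(x,\Dom,z_1)$,
$(z_1,\Rng,z_2)$, $(z_2,z_3,\U o)$ and $(\U o,x,z_3)$. Going once around this
cycle changes a stack $01\sigma$ into $10\sigma$.
\end{example}

The rule $r$ is linear and frontier-one. It is sticky~\cite{CGP}, because its
body repeats no variable. The object of each head quad is $\U o$ or an
existential variable, so no quad produced by $r$ matches its body. In this sense
$r$ is \emph{non-recursive}: with no local rules, its dChase is complete after
one round. Finally, let $c\neq d$ and regard contexts as ternary predicates. The
only body position that holds a variable is the subject position of $c$, and the
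head puts no variable there. Hence $r$ is then weakly acyclic~\cite{FKMP}.

\begin{theorem}\label{thm:one}
Let $L$ be any local semantics that contains rdfs2, rdfs3 and rdfs7, for example
RDFS. It is undecidable, given a finite quad-graph $Q$ made of URIs, whether
$\langle Q,\{r\}\rangle\models d\colon(\U m,\U t,\U m)$. This holds both for
$c=d$ and for $c\neq d$.
\end{theorem}

\begin{proof}
Given $u$ and $v$, let $Q$ consist of
\begin{gather*}
c\colon(\U g,\Rng,\U A),\qquad c\colon(\U o,\U g,\U a),\qquad d\colon\beta,
\qquad d\colon(\U m,\U s,\U m),\\
d\colon\pth(\U s,\push(u),\U a),\qquad d\colon\pth(\U a,\pop(v),\U t),
\end{gather*}
with fresh URIs as inner nodes. We show that the quad is entailed iff
$u\rightarrow_S^*v$.

Suppose first that $c=d$. Let $a_\epsilon=\U a$, and let $a_{wi}$ be the Skolem
term for $y_i$ at $x=a_w$. Let $G$ be the network that consists of the triples
of $Q$ other than $\beta$, and of the head of $r$ instantiated at every $a_w$,
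$w\in\{0,1\}^*$.

We claim that the dChase is $G^+$. Rule rdfs3 turns $(\U o,\U g,a_w)$ into
$(a_w,\Ty,\U A)$. So by induction $r$ fires at every $a_w$, and the dChase
contains $G^+$. Conversely, let $(x,\Ty,\U A)\in G^+$. The only edge that enters
$\U A$ is $\U g\xrightarrow{\bar1}\U A$. By Lemma~\ref{lem:dyck}(ii),
$x\xrightarrow{1}p\bal\U g$ for some $p$. Every edge that enters $\U g$ is a
push, and a balanced walk cannot end with a push. Hence $p=\U g$, and $x$ is
some $a_w$. So $G^+$ is closed under $r$, and the claim follows.

By Lemma~\ref{lem:dyck}(i), the quad is entailed iff $\U s\bal\U t$. A walk from
$\U s$ to $\U t$ avoids $\U o$ and $\U m$, which no edge enters. It also avoids
$\U g$ and $\U A$, from which $\U t$ cannot be reached. The node $\U s$ and the
inner nodes of paths have one outgoing edge each. A balanced walk from $\U s$ to
$\U t$ therefore arrives at $a_\epsilon$ with stack $u$, makes a sequence of
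moves between the nodes $a_w$, and leaves $a_\epsilon$ for $\U t$ with stack
$v$. Writing $(a_w,\sigma)$ for a node with a stack, the possible moves are
exactly
\[
(a_w,i\sigma)\mapsto(a_{wi},\sigma),\qquad
(a_{wi},\sigma)\mapsto(a_w,i\sigma),\qquad
(a_w,\ell\sigma)\mapsto(a_w,\ell'\sigma),
\]
where $(\ell\rightarrow\ell')\in S$. Associate the word $w\sigma$ with
$(a_w,\sigma)$. Moves of the first two kinds preserve this word, and they can
bring the split to any position. A move of the third kind performs one rewriting
step at the split. So $(a_\epsilon,u)$ leads to $(a_\epsilon,v)$ iff
$u\rightarrow_S^*v$.

Now let $c\neq d$. The rule still fires at every $a_w$, and $d$ receives $\beta$
and all the edges used by the walk. So $u\rightarrow_S^*v$ implies entailment.
Merging the contexts maps derivations to derivations, so the converse follows
from the case $c=d$. \qed
\end{proof}

\begin{corollary}\label{cor:graph}
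Let $L$ be as in Theorem~\ref{thm:one}, and let $H$ be a finite directed graph
with some nodes marked. Consider the quad-systems whose dependency graph is a
subgraph of $H$ and whose TGCs are marked. CCQ entailment for them is decidable
iff no cycle of $H$ passes through a marked node. If there is such a cycle, it
is undecidable already for a fixed set of linear frontier-one BRs and a fixed
quad.
\end{corollary}

\begin{proof}
If there is no such cycle, the systems are context acyclic. Otherwise take a
simple cycle $c_1,\dots,c_k,c_1$ with $c_1$ marked, and put $d=c_1$ and $c=c_k$.
Change $r$ so that its whole head lies in $d$. Add the BRs
$c_i\colon(\U o,\U g,x)\rightarrow c_{i+1}\colon(\U o,\U g,x)$ for $i<k$. The
last paragraph of the proof above applies without change. \qed
\end{proof}

With several BRs, one kind of bracket is enough. Call $L$ \emph{bracketing} if
it contains rdfs7 and at least one of rdfs2 and rdfs3.

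\begin{lemma}\label{lem:counter}
If $L$ is bracketing, then CCQ entailment for frontier-one quad-systems is
undecidable.
\end{lemma}

\begin{proof}
Assume that $L$ contains rdfs2. For rdfs3, replace $0,\bar0$ by $1,\bar1$ in the
edge labels below. A two-counter machine has instructions $(q,op,j,q')$, which
lead from state $q$ to state $q'$ and increment, decrement or zero-test the
counter $j\in\{1,2\}$. Counters must stay non-negative. It is undecidable
whether such a machine can go from $(q_0,0,0)$ to $(q_f,0,0)$~\cite{Minsky}.

Regard the states as fresh URIs. Take the quad $c_0\colon(\U a,q_0,\U o)$, and
for $j=1,2$ the quads $c_j\colon\beta$ and $c_j\colon(\U m,\U a,\U m)$. For each
instruction take the BR
\[
c_0\colon(x,q,\U o)\rightarrow\exists y\;c_0\colon(y,q',\U o)\wedge
c_j\colon\edge(x,\alpha,y)\wedge c_{3-j}\colon\edge(x,\varepsilon,y),
\]
where $\alpha$ is $0$ for an increment, $\bar0$ for a decrement and
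$\varepsilon$ for a test. For a test, also add $c_j\colon(\U m,x,\U m)$ to the
body.

By Lemma~\ref{lem:dyck}(i), local inference adds no plain triple to $c_0$. So
the BRs build a tree with root $\U a$, whose branches are sequences of
instructions that start in $q_0$. In $c_j$, the only walk from $\U a$ to a tree
node $x$ is the branch of $x$. By the same lemma, $c_j\colon(\U m,x,\U m)$ is
derived iff counter $j$ stays non-negative along this branch and ends at zero.
Thus the query
\[
\exists x\;c_0\colon(x,q_f,\U o)\wedge c_1\colon(\U m,x,\U m)\wedge
c_2\colon(\U m,x,\U m)
\]
is entailed iff some sequence of instructions from $q_0$ to $q_f$ passes all its
tests, keeps both counters non-negative, and ends with both at zero. \qed
\end{proof}

\section{Tame Quad-Systems: A decidable class}\label{sec:tame}

Both reductions use $\beta$. We now show that for frontier-one rules this cannot
be avoided. Call a context \emph{unbounded} if it lies on, or is reachable from,
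a cycle through a TGC. The other contexts are \emph{bounded}.

\begin{definition}[Tame quad-system]
A quad-system $QS$ is \emph{tame} under $L$ if the following conditions hold:
\begin{enumerate}
\item[(T1)] every BR with an unbounded context in its body is frontier-one;
\item[(T2)] if $L$ is bracketing, then in no unbounded context does
$\dChase(QS)$ contain a chain of $\Sp$-triples from $\Ty$ to $\Sp$.
\end{enumerate}
\end{definition}

Under RDFS, (T2) says that $QS\not\models c\colon\beta$ for every unbounded $c$.
Every other use of the reserved vocabulary is allowed, and so are variables in
predicate position. A context acyclic quad-system has no unbounded contexts, and
so it is tame.

\begin{example}
Take the rule displayed in the introduction, with the quads
$c\colon(\U a,\Ty,\U{Person})$ and $c\colon(\U{parent},\Rng,\U{Person})$. Under
RDFS this quad-system is tame. It is not context acyclic, and its dChase is
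infinite.
\end{example}

The plan is to replace the six two-premise rules by regular path conditions in
the bodies of frontier-one rules.

\paragraph{Path rules.}
A \emph{structure} is an edge-labelled directed graph whose elements include a
given finite non-empty set $K$ of constants. Fix a finite automaton over the
labels. For states $s$ and $t$, the \emph{path atom} $[s,t](u,v)$ says that the
automaton can go from $s$ to $t$ along some walk from $u$ to $v$. A \emph{path
formula} is built from path atoms over variables and constants using $\wedge$,
$\vee$ and $\exists$. A \emph{path rule} has the form
$\varphi(x)\rightarrow\exists\vec y\,H$. Here $\varphi$ is a path formula with
no free variable other than $x$, and $H$ is a set of edges over $x$, $\vec y$
and $K$. Path formulas are preserved by homomorphisms. So a closed path formula
holds in all models of a structure and a set of path rules iff it holds in their
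chase.

\begin{lemma}\label{lem:path}
Let a finite structure have size $N$. Let $K$, the automaton, a set of path
rules and a closed path formula have total size $n$. Whether the structure and
the rules entail the formula can be decided in time
$N^{\poly(n)}\cdot2^{2^{\poly(n)}}$.
\end{lemma}

The proof, by saturation of types, is in the appendix.

\paragraph{A grammar for the local closure.}
We \emph{represent} a triple $(x,p,y)$ by a fresh element $e$ and five edges
\[
\mathit{in}(x,e),\qquad \mathit{out}(e,y),\qquad \mathit{pr}(e,p),\qquad
0(x,p),\qquad 1(y,p).
\]
For each $v\in P$ there is a further label $\hat v$. A $\hat v$-loop at $e$ will
record that $p$ is a subproperty of $v$. Given $L$ and a preorder $\preceq$ on
$P$, the grammar $\Gamma(L,\preceq)$ has the nonterminals $P\cup\{Z\}$. It
always has the productions
\[
v\Rightarrow\mathit{in}\;\hat v\;\mathit{out}\quad(v\in P),\qquad
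v\Rightarrow u\quad(u\preceq v),\qquad Z\Rightarrow\epsilon .
\]
It has each of the following productions if the rule named beside it is in $L$:
\[
\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
\Ty\Rightarrow0\;Z\;\Dom&\text{(rdfs2)}&
\Ty\Rightarrow1\;Z\;\Rng&\text{(rdfs3)}\\
\Sp\Rightarrow\Sp\;\Sp&\text{(rdfs5)}&
Z\Rightarrow Z\;\Sp&\text{(rdfs7)}\\
\Ty\Rightarrow\Ty\;\Sc&\text{(rdfs9)}&
\Sc\Rightarrow\Sc\;\Sc&\text{(rdfs11)}.
\end{array}
\]
Call $\preceq$ \emph{admissible} for $L$ if $\Ty\not\preceq\Sp$, or if $L$
contains neither rdfs2 nor rdfs3.

\begin{lemma}\label{lem:regular}
If $\preceq$ is admissible for $L$, then every nonterminal of
$\Gamma(L,\preceq)$ generates a regular language.
\end{lemma}

This is also proved in the appendix. There are finitely many such grammars, so
the automata have bounded size. Write $E_X(x,y)$ if some walk from $x$ to $y$
spells a word generated by the nonterminal $X$. For admissible $\preceq$ this is
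a path formula, and so is
\begin{align*}
T(x,q,y)\ :=\ \ &\exists e,p\,\bigl(\mathit{in}(x,e)\wedge\mathit{out}(e,y)
\wedge\mathit{pr}(e,p)\wedge E_Z(p,q)\bigr)\\
&\vee\ \bigvee_{v\in P}\bigl(E_v(x,y)\wedge E_Z(v,q)\bigr).
\end{align*}

\paragraph{The translation.}
Let $QS=\langle Q,R\rangle$ satisfy (T1), and put $D=\dChase(QS)$. Let $R_0$
consist of the BRs whose bodies mention only bounded contexts. A cycle in the
dependency graph of $R_0$ consists of bounded contexts, so
$\langle Q,R_0\rangle$ is context acyclic. Let $D_0$ be its dChase.

The BRs outside $R_0$ write only to unbounded contexts, so they never enable a
rule of $R_0$. Let $R_1$ consist of these BRs and of the one-premise rules of
$L$ in the unbounded contexts. All rules in $R_1$ are frontier-one. Let $L_c$ be
the set of two-premise rules of $L$ if $c$ is unbounded, and the empty set
otherwise. Then $D$ is the closure of $D_0$ under $R_1$ and the sets $L_c$.

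Choose for each context $c$ a preorder $\preceq_c$ that is admissible for $L_c$.
Give each context its own copy of the labels, and define $E^c_X$ and $T^c$ from
$\Gamma(L_c,\preceq_c)$. The \emph{translation} of $QS$ consists of the
structure that represents $D_0$ and of the following path rules.
\begin{itemize}
\item For each rule of $R_1$, there is the rule obtained by replacing each body
quad $c\colon(x,q,y)$ by $T^c(x,q,y)$ and each head quad by its representation.
\item For each context $c$ and each $v\in P$, there are the following rules,
written with the labels of $c$:
\begin{gather}
\exists p\,\bigl(\mathit{pr}(e,p)\wedge E^c_Z(p,v)\bigr)\rightarrow
\hat v(e,e),\label{eq:aux1}\\
\exists y\,E^c_v(x,y)\rightarrow0(x,v),\qquad
\exists x\,E^c_v(x,y)\rightarrow1(y,v).\label{eq:aux2}
\end{gather}
\end{itemize}
A CCQ $CQ$ is translated in the same way as a body, and the result is written
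$CQ^T$. The set $K$ consists of $P$ and the constants of $R_1$ and $CQ$.

Write $p\sqsubseteq_cq$ if $p=q$, or if $L_c$ contains rdfs7 and $D$ has a chain
of $\Sp$-triples from $p$ to $q$ in context $c$.

\begin{lemma}\label{lem:translation}
For the translation of $QS$ the following holds, where $c$ ranges over the
contexts and $u,v$ range over $P$.
\begin{enumerate}
\item[(i)] Suppose that $u\preceq_cv$ always implies $u\sqsubseteq_cv$. If the
translation entails $CQ^T$, then $QS\models CQ$. If it entails $E_Z^c(u,v)$,
then $u\sqsubseteq_cv$.
\item[(ii)] Suppose that $u\preceq_cv$ whenever the translation entails
$E^c_Z(u,v)$. If $QS\models CQ$, then the translation entails $CQ^T$. If
$u\sqsubseteq_cv$, then $u\preceq_cv$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Represent all quads of $D$. Put a $\hat v$-loop on the element that
represents $c\colon(x,p,y)$ whenever $p\sqsubseteq_cv$. In this structure,
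\[
E^c_v(x,y)\text{ implies }c\colon(x,v,y)\in D,\qquad
E^c_Z(p,q)\text{ implies }p\sqsubseteq_cq .
\]
This follows by induction on derivations in the grammar. The productions
$v\Rightarrow\mathit{in}\,\hat v\,\mathit{out}$ and $v\Rightarrow u$ are
justified by zero or more uses of rdfs7. For $\Ty\Rightarrow0\,Z\,\Dom$, an edge
$0(x,p)$ comes from a quad $c\colon(x,p,y)\in D$. To this quad we apply rdfs7
zero or more times, and then rdfs2. The production for rdfs3 is symmetric. The
remaining productions restate an inference rule or the definition of
$\sqsubseteq_c$.

Hence the formulas $T^c$ define exactly $D$, and the structure satisfies
\eqref{eq:aux1}, \eqref{eq:aux2} and the translated rules of $R_1$. It is thus a
model of the translation, and both claims follow.

(ii) Let $D'$ be the set of quads defined by the formulas $T^c$ in the chase of
the translation. It contains $D_0$ and satisfies $R_1$. We show that each
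context $c$ of $D'$ is closed under $L_c$, omitting the index $c$.

For $v\in P$, the formula $T(x,v,y)$ is equivalent to $E_v(x,y)$ in this chase.
From right to left this holds because $E_Z(v,v)$ is true. From left to right,
the first disjunct of $T$ gives a walk $\mathit{in}\,\hat v\,\mathit{out}$ by
\eqref{eq:aux1}. A disjunct $E_u(x,y)\wedge E_Z(u,v)$ gives $u\preceq v$ by
assumption, and then the production $v\Rightarrow u$ applies.

Closure under rdfs5, rdfs9 and rdfs11 now follows from their productions.
Closure under rdfs7 follows from $Z\Rightarrow Z\,\Sp$. Finally, $T(x,q,y)$
implies that there is some $p$ with $0(x,p)$, $1(y,p)$ and $E_Z(p,q)$. For the
first disjunct this holds because the five edges of a representation are created
together. For the others it holds by \eqref{eq:aux2}. Closure under rdfs2 and
rdfs3 then follows from their productions.

So $D$ maps to $D'$ by a homomorphism that fixes $K$, and this carries over any
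match of $CQ$. It also shows that $u\sqsubseteq_cv$ implies $E^c_Z(u,v)$, and
hence $u\preceq_cv$. \qed
\end{proof}

\begin{theorem}\label{thm:tame}
For every local semantics $L$ contained in RDFS, the following holds:
(i) tameness is decidable in 2EXPTIME, and in PTIME if the BRs are fixed;
(ii) CCQ entailment for tame quad-systems is PTIME-complete in data complexity
and 2EXPTIME-complete in combined complexity.
\end{theorem}

\begin{proof}
Check (T1) on the dependency graph, and compute $D_0$. Start with equality for
every $\preceq_c$. Use Lemma~\ref{lem:path} to find all $c,u,v$ such that the
translation entails $E^c_Z(u,v)$. Add these pairs to $\preceq_c$, close under
transitivity, and repeat. By Lemma~\ref{lem:translation}(i), each $\preceq_c$
stays inside $\sqsubseteq_c$.

If some $\preceq_c$ ceases to be admissible, we stop. In that case $c$ is
unbounded, $L$ is bracketing and $\Ty\sqsubseteq_c\Sp$, so (T2) fails. Otherwise
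the preorders become stable, and both parts of Lemma~\ref{lem:translation}
apply. Then $\preceq_c$ agrees with $\sqsubseteq_c$ on $P$, so (T2) holds.
Moreover, $QS\models CQ$ iff the translation entails $CQ^T$, which
Lemma~\ref{lem:path} decides.

Contexts that occur in neither $R$ nor $CQ$ can be left out of the translation.
Each preorder grows at most $25$ times. Hence the number of calls to
Lemma~\ref{lem:path}, and its parameter $n$, are polynomial in $\|R\|+\|CQ\|$.
Its parameter $N$ is proportional to the size of $D_0$. This is at most doubly
exponential, and it is polynomial for fixed $R$. The upper bounds follow. The
lower bounds in (ii) hold already for context acyclic systems~\cite{JKS}. \qed
\end{proof}

Theorem~\ref{thm:one} shows that (T2) cannot be dropped. Nor can (T1) be relaxed
to two frontier variables, since the undecidability proof
of~\cite[Theorem~1]{JKS} uses at most two in each BR and satisfies (T2).

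\begin{theorem}\label{thm:dichotomy}
Let $L$ be a local semantics contained in RDFS. CCQ entailment for frontier-one
quad-systems under $L$ is undecidable iff $L$ contains rdfs7 and at least one of
rdfs2 and rdfs3. For every other $L$ it is in PTIME in data complexity and in
2EXPTIME in combined complexity.
\end{theorem}

\begin{proof}
If $L$ is bracketing, apply Lemma~\ref{lem:counter}. Otherwise every
frontier-one quad-system is tame, and Theorem~\ref{thm:tame} applies. \qed
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Quad-systems and RDFS.}
Quad-systems, the dChase and context acyclicity are due to Joseph et
al.~\cite{JKS}. They give an example in which an RDFS rule makes an otherwise
finite dChase infinite, and this example was our starting point. With
Mossakowski, they later introduced the csafe, msafe and safe
classes~\cite{JKMS}. Those classes have a finite chase, which tame systems need
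not have. A decidability test for existential rules remains sound if it is
applied to the BRs \emph{together with} the local rules. Theorem~\ref{thm:one}
shows that the usual tests cannot be applied to the BRs alone.

P\'erez et al.~\cite{PAG} evaluate queries modulo RDFS by nested regular
navigation, building on the minimal deductive system of Mu\~noz et
al.~\cite{MPG}. Our grammar follows their idea of describing inferred triples by
paths. De Bruijn and Heymans~\cite{BH} proved that RDFS entailment is
PTIME-complete for ground entailed graphs. Motik~\cite{Motik} showed that free
use of the built-in vocabulary makes the description logic $\mathcal{ALC}$
undecidable. Theorem~\ref{thm:one} is in the same spirit, but it needs only
three RDFS rules and one fixed linear rule. Balanced walks are a standard case
of context-free reachability~\cite{Yannakakis}, and the simulation of a tape by
two stacks is classical.

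\paragraph{$\forall\exists$ rules, transitivity and paths.}
Baget et al.~\cite{BLMS} showed that entailment is undecidable for a single
unrestricted existential rule. For frontier-one rules on their own it is
PTIME-complete in data complexity and 2EXPTIME-complete in combined
complexity~\cite{BMRT}.

The closest results to ours concern transitivity. Baget et al.~\cite{BBMR}
proved that it makes rule sets with acyclic dependencies undecidable, while
atomic queries under linear rules stay decidable. A recent draft by Feier et
al.~\cite{FGM} gives an Ackermannian lower bound for conjunctive queries under
linear rules with transitivity. Amarilli et al.~\cite{ABBV} proved that
frontier-one rules with transitivity are decidable, with upper bounds of
2EXPTIME in combined complexity and coNP in data complexity. Our rule $r$ is
non-recursive, linear and frontier-one at once. Thus neither of the two
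decidability results extends from transitivity to RDFS.

Jung et al.~\cite{JLMS} obtain the same 2EXPTIME and coNP bounds for the unary
negation fragment with regular paths, which covers path rules without constants.
Baget et al.~\cite{BBMT} study path queries under linear and guarded rules.
Lemma~\ref{lem:path} uses the type saturation method familiar from guarded and
frontier-guarded rules~\cite{BMRT}. We include a proof because $D_0$ may be
doubly exponential, so we need an explicit polynomial dependence on $N$.

\section{Summary and Conclusion}\label{sec:end}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Quad-systems & dChase & Data complexity & Combined complexity\\
\hline
Context acyclic~\cite{JKS} & finite & PTIME-complete & 2EXPTIME-complete\\
Tame & may be infinite & PTIME-complete & 2EXPTIME-complete\\
The single BR $r$ & may be infinite & undecidable & undecidable\\
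\hline
\end{tabular}
\caption{CCQ entailment with RDFS as the local semantics}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists the results for RDFS. As a condition on dependency
graphs, context acyclicity cannot be weakened even for linear frontier-one
bridge rules. Once the triple $\beta$ is excluded from the unbounded contexts,
arbitrary cycles of frontier-one rules can be allowed at no cost in complexity.

The head of $r$ is long, because it contains a rewriting system. We have not
determined whether a single BR with one quad in its body and one in its head can
be undecidable under RDFS. Our results also do not cover local semantics beyond
RDFS, such as OWL-Horst.

\appendix
\section{Proofs of Section~\ref{sec:tame}}

\begin{proof}[Lemma~\ref{lem:path}]
Let $\mathfrak D$ be the given structure. Add to it an isolated element
$e_0\notin K$. For each rule and each $k\in K$, add the rule obtained by
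substituting $k$ for $x$. Neither step affects entailment. A structure that
contains $\mathfrak D$ is now a model as soon as all rules hold at its elements
outside $K$.

\paragraph{Types.}
Let $\mathcal Q$ be the set of all conjunctions of path atoms over
$K\cup\{x,z_1,\dots,z_n\}$, with the $z_i$ existentially quantified. There are
polynomially many atoms, so $|\mathcal Q|\le2^{\poly(n)}$. Each rule body, and
the given formula, is equivalent to a disjunction of members of $\mathcal Q$. A
\emph{type} is a subset of $\mathcal Q$. We say that a type contains such a
disjunction if it contains one of the disjuncts. For $a\notin K$, let
$\tp(\mathfrak A,a)$ be the set of members of $\mathcal Q$ that hold at $a$ in
$\mathfrak A$.

\medskip\noindent
\emph{Claim.} Suppose that each of $\mathfrak A$ and $\mathfrak A'$ shares with
$\mathfrak B$ exactly the elements $K\cup\{a\}$, and that
$\tp(\mathfrak A,a)\subseteq\tp(\mathfrak A',a)$. Then
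$\tp(\mathfrak A\cup\mathfrak B,b)\subseteq\tp(\mathfrak A'\cup\mathfrak B,b)$
for every element $b\notin K$ of $\mathfrak B$.

\medskip
To see this, take a match $h$ of a member of $\mathcal Q$ at $b$. Let $Y$ be the
set of variables that $h$ sends outside $\mathfrak B$. Let $\psi\in\mathcal Q$
be the conjunction of all atoms over $Y\cup K\cup\{x\}$ that hold in
$\mathfrak A$ when $Y$ is interpreted by $h$ and $x$ by $a$. Then $\psi$ has a
match $h'$ at $a$ in $\mathfrak A'$. Each walk used by $h$ splits into pieces
inside $\mathfrak B$ and pieces inside $\mathfrak A$, which meet in
$K\cup\{a\}$. A piece inside $\mathfrak A$, with the automaton states at its two
ends, is recorded by an atom of $\psi$. So it can be replaced by a walk in
$\mathfrak A'$. Using $h'$ on $Y$ and $h$ elsewhere thus gives a match in
$\mathfrak A'\cup\mathfrak B$. This proves the claim.

For each pair of states, add a new label $\langle s,t\rangle$ whose only
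transition leads from $s$ to $t$. For a type $\theta$, the structure
$\can(\theta)$ has a root $x$, the constants $K$, and separate copies of
$z_1,\dots,z_n$ for each member of $\theta$. Each atom $[s,t](u,v)$ of that
member becomes an edge labelled $\langle s,t\rangle$. Clearly
$\theta\subseteq\tp(\can(\theta),x)$.

\paragraph{The algorithm.}
We keep a table $F$ from types to types, with $F(\theta)=\theta$ at the start.
Its entries only grow. Call $\theta$ \emph{stable} if $F(\theta)=\theta$.

To \emph{saturate} a finite structure $\mathfrak B$ on a set $W$ of elements
outside $K$, we keep a type $\sigma_w$ for each $w\in W$, initially empty. Let
$\mathfrak B[\sigma]$ be $\mathfrak B$ with a fresh copy of $\can(\sigma_w)$
rooted at each $w\in W$. We add $F(\tp(\mathfrak B[\sigma],w))$ to $\sigma_w$,
for all $w$, until nothing changes. At the end,
\[
\sigma_w\subseteq\tp(\mathfrak B[\sigma],w)\subseteq
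F(\tp(\mathfrak B[\sigma],w))\subseteq\sigma_w .
\]
So $\sigma_w$ is the type of $w$, and it is stable.

For a type $\theta$, take $\can(\theta)$ and attach at its root the head of
every rule whose body is contained in $\theta$. Use a set $W_\theta$ of fresh
elements for the existential variables. Saturate this structure on $W_\theta$,
call the result $\mathfrak E_\theta$, and add $\tp(\mathfrak E_\theta,x)$ to
$F(\theta)$. Repeat this for all types until a complete pass leaves $F$
unchanged. Finally, saturate $\mathfrak D$ on its elements outside $K$. Accept
iff $\sigma_{e_0}$ contains the given formula.

There are $2^{|\mathcal Q|}$ table entries. Each entry, and each $\sigma_w$,
grows at most $|\mathcal Q|$ times. All the structures have size at most
$N\cdot2^{\poly(n)}$, and a type is computed by trying all assignments to
$z_1,\dots,z_n$. This gives the time bound.

\paragraph{Soundness.}
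Fix a model of the rules. Consider maps into it that fix $K$, preserve edges
with the original labels, and send each $\langle s,t\rangle$-edge to a pair that
satisfies $[s,t]$. Such maps preserve all members of $\mathcal Q$. If an element
satisfies all of $\theta$, then there is such a map from $\can(\theta)$ that
sends the root to this element.

We show by induction on the run that an element which satisfies $\theta$ also
satisfies $F(\theta)$. The map from $\can(\theta)$ extends to the attached
heads, because the rules hold. By the induction hypothesis, it extends further
at each step of the saturation. So it extends to $\mathfrak E_\theta$, as
required. The same argument applies to the saturation of $\mathfrak D$. Hence
every member of $\sigma_{e_0}$ holds at $e_0$ in every model that contains
$\mathfrak D$.

\paragraph{Completeness.}
We build a model from $\mathfrak D[\sigma]$, using the structures
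$\mathfrak E_\theta$ of the last pass. Call the elements of $\mathfrak D$
outside $K$ \emph{real}. We maintain the following invariant: every real element
$w$ has the stable type $\sigma_w$ in the current structure, and until it is
expanded it carries its own copy of $\can(\sigma_w)$.

To \emph{expand} $w$, put $\theta=\sigma_w$ and enlarge this copy to a copy of
$\mathfrak E_\theta$. The copies of the elements of $W_\theta$ become real.
Since $\theta$ is stable,
\[
\tp(\mathfrak E_\theta,x)\subseteq\theta\subseteq\tp(\can(\theta),x).
\]
By the claim, the old real elements keep their types. Now apply the claim again,
with $\mathfrak A$ the whole structure before the step, $\mathfrak A'$ the copy
of $\can(\theta)$, and $\mathfrak B$ the added part. It shows that the new real
elements have the same types as in $\mathfrak E_\theta$. So the invariant is
preserved.

Expand all real elements in breadth-first order. Matches are finite, so each real
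$w$ still has type $\sigma_w$ in the limit. Now keep only $K$, the real
elements, and the edges that come from $\mathfrak D$ or from rule heads. If a
body holds at a real element $w$ of this substructure, then it is contained in
$\sigma_w$, and its head was attached when $w$ was expanded. So the substructure
is a model. If the given formula is entailed, it holds in this model, and hence
it is contained in $\sigma_{e_0}$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:regular}]
Write $\mathcal L(u)$ for the language of a nonterminal $u$, and put
$X=\mathcal L(\Ty)$. Call $\Sp$ \emph{transitive} if $L$ contains rdfs5, and
call $\Sc$ transitive if $L$ contains rdfs11. For $u\in P$ let
\[
B_u=\{\mathit{in}\,\hat v\,\mathit{out}\mid v\preceq u\},\qquad
S_u=\begin{cases}B_u\cup X&\text{if }\Ty\preceq u,\\
B_u&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{eq:lang}
\mathcal L(u)=S_u\cup\bigcup\{S_w^+\mid w\preceq u,\ w\text{ transitive}\}.
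\end{equation}
Indeed, every word on the right can be derived from $u$. Conversely, for any
value of $X$, the right-hand sides satisfy the productions
$v\Rightarrow\mathit{in}\,\hat v\,\mathit{out}$, $v\Rightarrow u$ and
$w\Rightarrow w\,w$. These include all productions of the members of $P$ other
than $\Ty$. The same observation shows that $X$ is the least language that
satisfies the inclusions obtained by substituting \eqref{eq:lang} into the
productions of $\Ty$. Since $\mathcal L(Z)$ is $\{\epsilon\}$ or
$\mathcal L(\Sp)^*$, it is enough to prove that $X$ is regular.

The inclusion $X\supseteq(B_w\cup X)^+$ is equivalent to $X\supseteq B_w\cup
XX$. The inclusion $X\supseteq X(B_w\cup X)^+$ is equivalent to $X\supseteq
XB_w\cup XX$. So the productions of $\Ty$, other than those for rdfs2 and rdfs3,
give inclusions of the forms
\begin{equation}\label{eq:easy}
X\supseteq A,\qquad X\supseteq AX,\qquad X\supseteq XA,\qquad X\supseteq XX,
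\end{equation}
with $A$ regular. If $L$ contains rdfs2 or rdfs3, then $\Ty\not\preceq\Sp$ by
admissibility. In that case $\mathcal L(Z)$ is regular by \eqref{eq:lang}, and
the only term $S_w^+$ that can involve $X$ is $S_{\Sc}^+$. So the productions
for these two rules give inclusions of the first two forms in \eqref{eq:easy},
and possibly inclusions
\begin{equation}\label{eq:hard}
X\supseteq A\,(B_{\Sc}\cup X)^+
\end{equation}
with $A$ regular. The latter occur only if $\Ty\preceq\Sc$. We distinguish three
cases.

\emph{No inclusion \eqref{eq:hard} occurs.} Taking unions, we can write the
system as $X\supseteq I\cup AX\cup XC$ with $I,A,C$ regular, possibly together
with $X\supseteq XX$. Its least solution is $A^*IC^*$ without that inclusion,
and $(A^*IC^*)^+$ with it.

\emph{An inclusion \eqref{eq:hard} occurs, and $L$ contains rdfs9.} Since
$\Ty\preceq\Sc$, the system contains $X\supseteq X(B_{\Sc}\cup X)$. In its
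presence, \eqref{eq:hard} is equivalent to $X\supseteq AB_{\Sc}\cup AX$. This
brings us back to the first case.

\emph{An inclusion \eqref{eq:hard} occurs, and $L$ does not contain rdfs9.} Then
the third form in \eqref{eq:easy} does not arise. The fourth arises only from
$X\supseteq(B_{\Sc}\cup X)^+$, which is \eqref{eq:hard} with $A=\{\epsilon\}$.
So the system can be written as
\[
X\supseteq I\cup AX\cup C(B_{\Sc}\cup X)^+
\]
with $I,A,C$ regular. Put
\[
Y=\bigl((A^*C)^*(B_{\Sc}\cup A^*I)\bigr)^+,\qquad X_0=A^*(I\cup CY).
\]
The language $Y$ contains $B_{\Sc}\cup X_0$ and is closed under concatenation,
so $X_0$ is a solution. Let $X'$ be any solution. The language
$(B_{\Sc}\cup X')^+$ contains $B_{\Sc}\cup A^*I$. It is closed under
concatenation, and under prefixing by words of $A^*C$. So it contains $Y$, and
hence $X'\supseteq X_0$. Therefore $X=X_0$, which is regular. \qed
\end{proof}

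\end{document}
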